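# A Short Proof of Universal Approximation for Kernel Neural Operators (KNOs)

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the universal approximation theorem of Lowery et al. for kernel neural operators (KNOs), on arbitrary compact domains and arbitrary compact subsets of $L^2$. Positive-definite kernels are closed under addition, so the exponentials of their integral transforms span an algebra. Rank-one kernels show that this algebra separates pairs consisting of an input function and an evaluation point. After the Stone–Weierstrass theorem is applied, the only function that a neural network has to approximate is $t\mapsto e^t$ on an interval. The proof also sharpens the theorem: one integral layer, a pointwise affine lifting and a pointwise linear projection suffice, with no coordinate inputs. The same argument yields a universality theorem for the discretized KNO.

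## 1 Introduction

Operator learning seeks trainable approximations to maps between function spaces, such as the solution maps of partial differential equations. Universal approximation theorems for this task go back to Chen and Chen [2] and are now available for many architectures [3, 4]. The kernel neural operator (KNO) of Lowery et al. [1] alternates pointwise activations with integral operators whose kernels are specified explicitly. Its main theorem [1, Theorem 3.1] says that KNOs with continuous positive-definite kernels approximate every continuous operator uniformly on a compact subset of $L^2(\Omega)$.

The proof in [1] truncates the operator in a Mercer eigenbasis. It then builds an encoder, a map between coefficient vectors and a decoder. Each of the three requires a multivariate neural network approximation, and their errors must be propagated through the composition.

In this paper, we prove the theorem without any of these constructions. We regard the output of an integral operator as a scalar function of the pair $(f,x)$ and use two observations:

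1. Multiplying the exponentials of two such functions amounts to adding their kernels, and addition preserves positive definiteness.
2. After a constant shift of the input, the kernels $a(x)a(y)$ distinguish any two pairs $(f,x)$.

These are the hypotheses of the Stone–Weierstrass theorem, and both are checked without constructing a network.

### 1.1 Connections to other methods

The encoder–decoder argument of [1] adapts that of Kovachki, Lanthaler and Mishra [3]. Lanthaler, Li and Stuart [4] showed that a single spatial average provides enough nonlocality for this approach. Their proof still constructs a nonlinear encoder and decoder. Their $L^p$ theorem assumes a Lipschitz domain and uniformly bounded inputs, neither of which is assumed in [1].

The general method used here is classical. Hornik, Stinchcombe and White [5] applied Stone–Weierstrass with a convenient univariate function and then replaced that function by a network. The version with exponentials of linear functionals appears, for example, in Ismailov's treatment of scalar functions on topological vector spaces [6]. We borrow this device. Such results allow arbitrary linear measurements of the input, whereas the kernel $K(x,y)=a(y)$ that computes $\langle a,f\rangle$ is generally not even symmetric.

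Applying Stone–Weierstrass jointly in the input and the evaluation point is also known. Furuya, de Hoop and Peyré [7] do so for transformers. Koren and Lanthaler [8] do so for convolutional neural operators, and theirs is the closest earlier argument we know. They separate points by designing a nonlinear lifting network that reads $(f(y),y)$, so multivariate network approximation is needed inside the separation step.

Our contribution is to apply the exponential device to the cone of positive-definite kernels itself. Closure under products becomes an identity, separation takes a few lines, and no lifting or projection network is needed. Table 1 compares the arguments.

**Table 1.** Ingredients of universality proofs for integral neural operators.

| Proof | Main tools | Lifting and projection |
|---|---|---|
| [1] | Mercer truncation; three multivariate network approximations | Nonlinear; both read $x$; the lifting is nonlocal |
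| [4] | Mollification; encoder–decoder reduction; multivariate network approximations | Nonlinear; both read $x$ |
| [8] | Stone–Weierstrass; multivariate network approximation to separate points | Neural networks; the lifting reads $x$ |
| This paper | Stone–Weierstrass; approximation of $e^t$ | Pointwise affine; neither reads $x$ |

## 2 Kernel Neural Operators (KNOs)

Throughout, $\Omega\subset\mathbb R^d$ is compact, functions are real-valued, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2(\Omega)$. We assume that the Lebesgue measure $|\Omega|$ is positive, since otherwise every $L^2$ error is zero.

The activation $\sigma:\mathbb R\to\mathbb R$ is any continuous function that is not a polynomial. This includes the GeLU activation of [1], and every continuous activation for which the one-hidden-layer approximations in its proof are available.

### 2.1 Function Space Formulation

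**Architecture.** A KNO with $p$ channels is a composition

$$
\mathcal H=\mathcal P\circ\sigma\circ\mathcal I_L\circ\cdots\circ\sigma\circ\mathcal I_1\circ\mathcal L. \tag{1}
$$

The lifting $\mathcal L$ turns a scalar function into an $\mathbb R^p$-valued one, the projection $\mathcal P$ does the reverse, and $\sigma$ acts pointwise on each channel.

**Integral operators.** Each layer has a $p\times p$ matrix-valued kernel and acts by

$$
\mathcal I[\boldsymbol v](x)=\int_\Omega \boldsymbol K(x,y)\boldsymbol v(y)\,dy. \tag{2}
$$

The theorem of [1] is stated for these layers, with every entry of $\boldsymbol K$ continuous and positive definite. Its proof uses diagonal kernels together with the augmented layers

$$
\boldsymbol v\longmapsto \boldsymbol W\boldsymbol v+\boldsymbol b+\mathcal I[\boldsymbol v], \tag{3}
$$

where $\boldsymbol W$ and $\boldsymbol b$ are constant. We cover both formulations.

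As in [1], where zero and rank-one kernels are admitted, "positive definite" is meant in the semidefinite sense. Strictly positive-definite kernels are treated at the end of Appendix A.1. We will only use kernels from

$$
\mathscr K=\Big\{K(x,y)=\sum_{i=1}^r a_i(x)a_i(y)\ :\ r\in\mathbb N,\ a_i\in C^\infty(\mathbb R^d)\Big\}.
$$

These kernels are smooth and positive definite. The set $\mathscr K$ contains the nonnegative constants and is closed under addition.

**A one-layer KNO.** Our approximants have the form

$$
\mathcal H[f](x)=\sum_{j=1}^n c_j\,\sigma\Big(b_j+w_j\int_\Omega K_j(x,y)\big(f(y)+\beta\big)\,dy\Big), \tag{4}
$$

with $K_j\in\mathscr K$ and $c_j,b_j,w_j,\beta\in\mathbb R$. This is (1) with $L=1$ and the layer (3), where

$$
(\mathcal L f)_j=w_j(f+\beta),\quad
\boldsymbol K=\operatorname{diag}(K_1,\dots,K_n),\quad
\boldsymbol W=0,\quad
\boldsymbol b=(b_j)_j,\quad
\mathcal P\boldsymbol v=\sum_{j=1}^n c_jv_j.
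$$

The same operator can be written with the layer (2). Let $\mathcal L$ produce two more channels, with constant values $1$ and $-1$, which $\mathcal P$ ignores. Set

$$
K_{j,n+1}=\frac{\max(b_j,0)}{|\Omega|},\qquad
K_{j,n+2}=\frac{\max(-b_j,0)}{|\Omega|}\qquad (j\le n),
$$

and set the other new entries to zero. All entries lie in $\mathscr K$, and the two new channels contribute exactly $b_j$ to channel $j$.

### 2.2 Discretization

Let $X_T=\{x_i\}\subset\Omega$ be a nonempty finite set of training points, with fill distance $h=\sup_{x\in\Omega}\min_i|x-x_i|$. The discretized KNO of [1] first transfers the lifted samples to quadrature nodes by kernel interpolation. The interpolation kernel is a trainable part of the model. Integrals are then replaced by a quadrature rule $\{q_m,y_m\}_{m=1}^M$, and the last layer is evaluated on $X_T$.

Write $S$ for the interpolation operator and $\boldsymbol f_T=f|_{X_T}$. Then (4) becomes

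$$
\widetilde{\mathcal H}_M(\boldsymbol f_T)(x)=\sum_{j=1}^n c_j\,\sigma\Big(b_j+w_j\sum_{m=1}^M q_mK_j(x,y_m)\,S[f+\beta](y_m)\Big),\qquad x\in X_T. \tag{5}
$$

## 3 Universal Approximation Theorems

We state two theorems and prove them in Appendix A. The first is [1, Theorem 3.1], with the additional conclusion that the form (4) suffices.

**Theorem 3.1.** *Let $\Omega\subset\mathbb R^d$ and $A\subset L^2(\Omega)$ be compact, let $\mathcal G:A\to L^2(\Omega)$ be continuous, and let $\epsilon>0$. Then some KNO $\mathcal H$ with continuous positive-definite kernels satisfies*

$$
\sup_{f\in A}\|\mathcal H[f]-\mathcal G[f]\|_{L^2(\Omega)}<\epsilon. \tag{6}
$$

*Moreover, $\mathcal H$ can be taken of the form (4).*

*Proof.* See Appendix A.1. ∎

The second theorem is the counterpart of [1, Theorem 3.2]. Since it concerns point values of $\mathcal G[f]$, we assume that $\mathcal G$ is continuous into $C(\Omega)$. This assumption is not stated in [1]. Appendix A.2 shows that continuity into $L^2(\Omega)$ alone does not suffice.

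**Theorem 3.2.** *Let $A'\subset C^1(\Omega)$ be compact in the uniform norm, with uniformly bounded gradients. Regard $A'$ as a subset of $L^2(\Omega)$, and let $\mathcal G$ be continuous from this subset into $C(\Omega)$. Suppose that a sequence of $M$-point quadrature rules on $\Omega$ satisfies*

$$
\Big|\sum_{m=1}^M q_mu(y_m)-\int_\Omega u(y)\,dy\Big|\le\rho_M\|\nabla u\|_\infty
\qquad\text{for all }u\in C^1(\Omega), \tag{7}
$$

*where $\rho_M\to0$ (in [1], $\rho_M=C/M$). Then for every $\epsilon>0$ there are $M\in\mathbb N$, $\nu>0$ and parameters in (4) with the following property. For every $X_T$, there is a continuous positive-definite interpolation kernel for which*

$$
\sup_{f\in A'}\ \max_{x\in X_T}\big|\widetilde{\mathcal H}_M(\boldsymbol f_T)(x)-\mathcal G[f](x)\big|<\epsilon+\nu h. \tag{8}
$$

*Proof.* See Appendix A.2. ∎

## 4 Conclusion

Universality of the KNO follows from two properties of positive-definite kernels: they can be added, and those of rank one separate pairs $(f,x)$. A single integral layer followed by a single activation is therefore enough. Like the proof in [1], ours gives no bound on the number of channels. Neither proof restricts the kernels to the spectral mixture families used in the experiments of [1].

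## Appendix A Universal Approximation

Besides the density of smooth functions in $L^2(\Omega)$, we use two classical results.

**Stone–Weierstrass [9].** If $X$ is a compact metric space, every subalgebra of $C(X;\mathbb R)$ that contains the constants and separates points is uniformly dense.

**Univariate approximation [10].** If $\sigma$ is continuous and not a polynomial, the span of the functions $t\mapsto\sigma(wt+b)$, with $w,b\in\mathbb R$, is uniformly dense in $C(J)$ for every compact interval $J$.

We need the second result only for the target $e^t$. For GeLU it is just piecewise linear interpolation, because $\sigma(\lambda t)/\lambda\to\max(t,0)$ uniformly as $\lambda\to\infty$.

### A.1 Infinite-Dimensional Case

*Proof of Theorem 3.1.* We replace $\mathcal G$ by a continuous function $g$ on the compact metric space $A\times\Omega$, and then approximate $g$ uniformly by (4).

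**Reduction to a scalar function.** Cover the compact set $\mathcal G(A)$ by finitely many $L^2$ balls of radius $\epsilon/2$ centered at continuous functions. Let $e_1,\dots,e_N$ be continuous functions forming an orthonormal basis for the span of the centers. Then

$$
g(f,x)=\sum_{i=1}^N\langle\mathcal G[f],e_i\rangle\,e_i(x)
$$

is continuous on $A\times\Omega$. Since $g(f,\cdot)$ is the point of that span nearest to $\mathcal G[f]$,

$$
\|g(f,\cdot)-\mathcal G[f]\|_{L^2}\le\epsilon/2\qquad\text{for all }f\in A. \tag{9}
$$

**Approximation of $g$.** Since $A$ is bounded, we can fix $\beta\in\mathbb R$ such that $f+\beta\ne0$ in $L^2(\Omega)$ for every $f\in A$. For $K(x,y)=\sum_i a_i(x)a_i(y)$ in $\mathscr K$, put

$$
\varphi_K(f,x)=\int_\Omega K(x,y)\big(f(y)+\beta\big)\,dy=\sum_i a_i(x)\langle a_i,f+\beta\rangle .
$$

These functions are continuous on $A\times\Omega$, and

$$
e^{\varphi_0}=1,\qquad e^{\varphi_K}e^{\varphi_{K'}}=e^{\varphi_{K+K'}}.
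$$

Hence $\operatorname{span}\{e^{\varphi_K}:K\in\mathscr K\}$ is an algebra containing the constants. It separates points by Lemma A.1 below, applied with $u=f+\beta$ and $u'=f'+\beta$.

Let $\delta>0$. By Stone–Weierstrass, some finite sum $\sum_{k=1}^r\alpha_ke^{\varphi_{K_k}}$ is uniformly within $\delta/2$ of $g$. Each $\varphi_{K_k}$ takes its values in a compact interval. On that interval, approximate $\alpha_ke^t$ to within $\delta/(2r)$ by a linear combination of functions $\sigma(wt+b)$. Substituting $t=\varphi_{K_k}(f,x)$ and summing over $k$ gives an operator $\mathcal H$ of the form (4) with

$$
|\mathcal H[f](x)-g(f,x)|\le\delta\qquad\text{for all }(f,x)\in A\times\Omega. \tag{10}
$$

By Section 2.1, $\mathcal H$ is a KNO with continuous positive-definite kernels. If $\delta|\Omega|^{1/2}<\epsilon/2$, then (9) and (10) give (6). ∎

**Lemma A.1.** *Let $(u,x)$ and $(u',x')$ be distinct points of $L^2(\Omega)\times\Omega$, with $u\ne0$. Then some $a\in C^\infty(\mathbb R^d)$ satisfies*

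$$
a(x)\langle a,u\rangle\ne a(x')\langle a,u'\rangle .
$$

*Proof.* Smooth functions remain dense in $L^2(\Omega)$ when their values at one or two points are prescribed. Indeed, those values can be corrected by adding smooth bumps of fixed height and arbitrarily small support. Thus no nonzero element of $L^2(\Omega)$ is orthogonal to all such functions.

If $x\ne x'$, choose $a$ with $a(x)=1$, $a(x')=0$ and $\langle a,u\rangle\ne0$. If $x=x'$, then $u\ne u'$, and we choose $a$ with $a(x)=1$ and $\langle a,u-u'\rangle\ne0$. ∎

**Remark.** The kernels can be made strictly positive definite by adding $\eta e^{-|x-y|^2}$, with $\eta>0$, to each of them. The lifted inputs are bounded in $L^1(\Omega)$, so the arguments of $\sigma$ change by $O(\eta)$, uniformly on $A\times\Omega$. Since $\sigma$ is uniformly continuous on bounded intervals, (6) persists for small $\eta$.

### A.2 Finite-Dimensional Case

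*Proof of Theorem 3.2.* The set $A'$ is compact in $L^2(\Omega)$, and $g(f,x)=\mathcal G[f](x)$ is continuous on $A'\times\Omega$. The derivation of (10) applies to any continuous $g$. It gives $\mathcal H$ of the form (4) with

$$
|\mathcal H[f](x)-\mathcal G[f](x)|\le\epsilon/3\qquad\text{on }A'\times\Omega .
$$

Fix this $\mathcal H$.

**Interpolation.** We use a local variant of Shepard's interpolant [11]. Given $X_T$, note that $h>0$ because $|\Omega|>0$, and put

$$
\theta_i(x)=\max(2h-|x-x_i|,0)\prod_{k\ne i}|x-x_k|,\qquad
\chi_i=\frac{\theta_i}{\sum_k\theta_k}.
$$

The denominator is positive on $\Omega$, since $\theta_i(x)>0$ whenever $x_i$ is a training point nearest to $x$. Also, $\chi_i(x_k)=\delta_{ik}$.

The continuous positive-definite kernel $\widetilde K(x,y)=\sum_i\chi_i(x)\chi_i(y)$ therefore satisfies $\widetilde K(x,x_i)=\chi_i(x)$, and its interpolation matrix is the identity. Its interpolant

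$$
S[u](x)=\sum_i\chi_i(x)u(x_i)
$$

is a convex combination of values of $u$ at points within $2h$ of $x$.

By the Arzelà–Ascoli theorem, the functions in $A'$ have a common bounded modulus of continuity $\omega$, with $\omega(s)\to0$ as $s\to0$. Hence $|S[f+\beta]-(f+\beta)|\le\omega(2h)$ on $\Omega$ for all $f\in A'$.

**Quadrature.** The functions $y\mapsto K_j(x,y)(f(y)+\beta)$ are $C^1$, with gradients bounded uniformly in $j$, $x$ and $f$. By (7), each quadrature sum in (5) differs from the corresponding integral in (4) by at most

$$
C_1\rho_M+C_2\,\omega(2h)\sum_{m=1}^M|q_m|, \tag{11}
$$

where $C_1$ and $C_2$ depend only on $\mathcal H$, $A'$ and $\Omega$.

**Choice of $M$ and $\nu$.** The integrals in (4) are uniformly bounded and $\sigma$ is continuous. So there is $\eta>0$ such that changing each integral by at most $\eta$ changes the output by at most $\epsilon/3$.

Fix $M$ so that the first term of (11) is at most $\eta/2$. Then fix $h_0>0$ so that the second term is at most $\eta/2$ whenever $h\le h_0$. For these training sets, the left side of (8) is at most $2\epsilon/3$.

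With $M$ fixed, (11) is bounded over all $X_T$ because $\omega$ is bounded. The left side of (8) is therefore at most some $B>0$ independent of $X_T$. Taking $\nu=B/h_0$ proves (8) for $h>h_0$ as well. ∎

**Remark.** Continuity into $L^2(\Omega)$ does not suffice in Theorem 3.2, even when every output is a continuous function. Let $\Omega=[0,1]$, let $A'$ consist of the constant functions $s\in[0,1]$, and define

$$
\mathcal G[0]=0,\qquad \mathcal G[s](x)=s^{-1/4}\max(1-x/s,0)\quad(s>0).
$$

This operator is continuous into $L^2(\Omega)$, including at $s=0$, since $\|\mathcal G[s]\|_{L^2}^2=\sqrt s/3$. However, $\mathcal G[s](0)=s^{-1/4}$ is unbounded, while every discretized KNO is continuous in its samples and hence bounded on $A'$. Thus (8) fails whenever $0\in X_T$.
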